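# Overtrained Linear Networks Can Lose the Features That Fine-Tuning Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Springer et al. (2025) explain catastrophic overtraining with a two-layer linear network that starts at scale $e^{-\tau}$, sees whitened inputs, and only ever gains features. We determine how far this picture extends in fixed dimension $d$. For a suitable teacher with a nearly flat spectrum, an input covariance within $O(\tau^{-1/2})$ of the identity makes pre-training discard features it has already learned. We call this **feature eviction**. The downstream loss then rises $d-1$ times from almost zero to almost that of the zero predictor, even when fine-tuning is optimally tuned within a prescribed budget. The example is extremal in two ways. If the covariance is within $o(\tau^{-1/2})$ of the identity, no well-conditioned positive definite teacher produces eviction. Under a spectral gap condition, the possible sequences of feature sets are exactly the chains of an explicit partial order, so the largest possible number of stages is $d(d+1)/2$. For strongly anisotropic inputs, we also show that sensitivity to Gaussian noise can fall by an arbitrary factor during pre-training.

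## 1. Introduction

A language model is usually pre-trained for as long as the budget allows and is then fine-tuned. Springer et al. (2025) found that the first stage can go on too long: past some point, a better base model yields a worse fine-tuned one. They named this *catastrophic overtraining*. They traced it to *progressive sensitivity*, the growth over pre-training of the damage done by a fixed modification, and conjectured that this growth is universal.

Their theory concerns a two-layer linear network with whitened inputs. The network acquires its $d$ features one at a time and keeps them all. Each new feature is one more thing that noise or fine-tuning can disturb, so sensitivity increases.

This account leaves two questions open. First, how much does it depend on whitening? Second, can overtraining hurt the *downstream* task? Their experiments show that it can, even after the learning rate is tuned. In their theory, however, an additional feature only lowers the tuned downstream loss.

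We show that **a vanishing departure from whitening can make pre-training discard learned features, so that the model becomes harder to fine-tune.** We then prove matching limits on this effect. All results concern gradient flow on two-layer linear networks. Our contributions are as follows.

1. **Examples of eviction.** For large $\tau$, we construct tasks whose teacher and input covariance are within $O(\tau^{-1/2})$ of the identity and whose feature set changes $d(d+1)/2$ times (Theorem 1). With a bounded fine-tuning budget, forgetting falls and the tuned downstream loss rises at $d(d-1)/2$ of these changes (Corollary 2). A separate, strongly anisotropic task reverses progressive sensitivity to Gaussian noise (Theorem 3).

2. **The threshold for eviction.** For fixed dimension and well-conditioned positive definite teachers, learning remains incremental whenever the anisotropy is $o(\tau^{-1/2})$ (Theorem 4). The scale in our example is therefore optimal.

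3. **A classification of feature histories.** Under a spectral gap condition that our examples satisfy, no sequence of feature sets can occur other than those we construct (Theorem 5).

## 2. Pre-training without whitening

### 2.1 Pre-training setting

Inputs have covariance $\Sigma\succ0$ and labels are $y=Ax$. The network $\theta=W_1W_2$, with $W_1,W_2\in\mathbb R^{d\times d}$, follows gradient flow on
$$
\mathcal L_{\rm pre}(\theta)=\|(\theta-A)\Sigma^{1/2}\|_F^2,\qquad W_1(0)=W_2(0)=e^{-\tau}I .
$$
Except in Theorem 5, we take $A$ symmetric positive definite, so that the initialization is aligned with the teacher. Springer et al. study the case $\Sigma=I$. We call $\|\Sigma-I\|$ the *anisotropy*, and write $\kappa$ for the condition number of $\Sigma$.

The *features* are the eigenvectors of $A\Sigma A^\top$, numbered by decreasing eigenvalue $\mu_1>\dots>\mu_d>0$. Learning feature $i$ lowers the loss by $\mu_i$. For $S\subseteq[d]$, let $\theta_S$ be $A$ followed by the projection onto the features in $S$. These are the predictors at critical points of the loss (Baldi and Hornik, 1989). A checkpoint close to $\theta_S$ has *feature set* $S$; Appendix A.1 fixes the tolerance.

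With whitened inputs, the feature sets are $\varnothing,\{1\},\{1,2\},\dots,[d]$.

> **Feature eviction** occurs when a feature held by one pre-training checkpoint is missing from a later checkpoint of the same run.

The following order describes the possible histories:
$$
S\preceq T\quad\Longleftrightarrow\quad |S\cap[j]|\le|T\cap[j]|\ \text{ for every } j\le d .
$$
One moves up in this order by adding a feature or by trading a feature for a more valuable one.

### 2.2 Fine-tuning setting

Following Springer et al., the downstream teacher $A^{\rm ft}$ shares the singular vectors of $A$. Fine-tuning from time $t$ runs gradient descent in $(W_1,W_2)$ on
$$
\|\theta-A^{\rm ft}\|_F^2+\lambda\|\theta-\theta(t)\|_F^2 .
$$
We use population gradients. A *budget* $B$ allows at most $B$ steps, any sequence of step sizes in $[0,B]$, and any $\lambda\in[0,B]$. As in their analysis, the budget is fixed before $\tau$ is taken large.

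The *tuned downstream loss* is the least final value of $\|\theta-A^{\rm ft}\|_F^2$ within the budget. *Forgetting* is the increase in $\mathcal L_{\rm pre}$ caused by fine-tuning.

## 3. Extended pre-training can evict features

**Intuitive picture.** Consider a feature with singular value $\sigma$ and input variance $s$. Small weights grow along it at a rate proportional to $s\sigma$, but learning it is worth $s\sigma^2$. When $s=1$, these two quantities rank the features in the same way. Otherwise a hidden unit can grow along one feature and then rotate to a more valuable one. The first feature is then absent until another unit has grown.

### 3.1 Every chain occurs

**Theorem 1** (informal version of Theorem A.1). *Fix $d$ and a chain $S_1\prec\dots\prec S_m$. For every large $\tau$, there are a diagonal $A$ and a covariance $\Sigma$, both within $O(\tau^{-1/2})$ of $I$, for which pre-training visits $S_1,\dots,S_m$ in order. Each visit lasts for time $\Omega(\sqrt\tau)$.*

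*Proof sketch.* At anisotropy $\eta$, the times at which units finish growing can be spread over a window of length about $\eta\tau$. A grown unit needs time about $1/\eta$ to rotate. When $\eta^2\tau$ is a large constant, the two processes interleave. The learned subspace then follows a continuous power iteration, interrupted by insertions of new directions. We can program the direction and time of every insertion through $\Sigma$. ∎

A longest chain adds feature $d$ and trades it step by step up to feature $1$, adds $d$ again and trades it up to $2$, and so on. For $d=3$ it is
$$
\varnothing,\ \{3\},\ \{2\},\ \{1\},\ \{1,3\},\ \{1,2\},\ \{1,2,3\}.
$$
In general it has $d$ additions and $d(d-1)/2$ trades, and it evicts feature $j$ exactly $j-1$ times. The pre-training loss decreases throughout.

### 3.2 Fine-tuning

**Corollary 2** (informal version of Proposition A.4). *Fix $A^{\rm ft}=\operatorname{diag}(b)$ with $b\ge0$, and any sufficiently large budget. In Theorem 1, one can arrange that the checkpoint with feature set $S$ satisfies, to any prescribed accuracy,*
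$$
\text{tuned downstream loss}\approx\sum_{i\notin S}b_i^2,\qquad
\text{forgetting}\approx\sum_{i\in S}(b_i-1)^2 .
$$
*Forgetting is measured under one fixed unregularized fine-tuning recipe.*

Consider two downstream tasks along the longest chain.

**Tuning does not prevent downstream degradation.** Let $b=(0,\dots,0,1)$. The tuned downstream loss rises from about $0$ to about $1$ on $d-1$ separate occasions. The value $1$ is the loss of the zero predictor.

**Sensitivity is not progressive.** Let $5\le b_1<\dots<b_d$, which meets the misalignment condition of Springer et al. Each of the $d(d-1)/2$ trades lowers forgetting, lowers the pre-training loss after fine-tuning, and raises the tuned downstream loss. The monotonicity in their Theorems 4.6 and 4.7(1) therefore does not extend to these inputs.

Their formal statements do not order the $b_i$, but their main text lists them decreasingly. Proposition A.5 gives a reversal under that convention too.

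### 3.3 Gaussian perturbations

Adding independent $\mathcal N(0,\gamma^2)$ noise to every weight raises the expected loss by $\gamma^2\,\mathrm{Sens}+\gamma^4d^2\operatorname{tr}\Sigma$, where
$$
\mathrm{Sens}=\operatorname{tr}\Sigma\,\|W_1\|_F^2+d\,\|W_2\Sigma^{1/2}\|_F^2 .
$$
The trades in Theorem 1 barely change this quantity, because they exchange features of similar size. With strong anisotropy, the sizes can be very different.

**Theorem 3** (informal version of Theorem A.6). *For every $R$, there is a fixed task with $d=3$ on which, for all large $\tau$, $\mathrm{Sens}$ falls by a factor of at least $R$ between two checkpoints.*

Eviction thus needs neither nearly tied features nor a task that depends on $\tau$.

## 4. The limits of eviction

### 4.1 How much anisotropy is needed

Stack the weights as $Z=\binom{W_1}{W_2^\top}$ and let $M=ZZ^\top$. This matrix determines the predictor, its Gaussian sensitivity, and the outcome of fine-tuning. Evicting a feature decreases $M$ in some direction.

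**Theorem 4** (informal version of Theorem A.7). *Fix $d$ and positive upper and lower bounds on the eigenvalues of $A$. If the anisotropy is at most $\eta\le1/2$, then for all $s<t$,*
$$
M(s)\preceq M(t)+O\big((\eta^2\tau+1/\tau)^{1/3}\big)\,I .
$$

*Proof sketch.* Group the eigenvalues of $A$ into narrow clusters. The anisotropy is too weak to mix different clusters. Each cluster goes from unlearned to fully learned before any rotation inside it has time to matter. ∎

When $\eta=o(\tau^{-1/2})$, no feature is lost and Gaussian sensitivity is increasing up to $o(1)$. No separation between the eigenvalues of $A$ is required.

### 4.2 Which histories are possible

Let $\Delta=\min_{i\le d}(\mu_i-\mu_{i+1})$ with $\mu_{d+1}=0$. The *gap condition* is
$$
\Delta>0\quad\text{and}\quad c_\kappa\,\mathcal L_{\rm pre}(\theta(0))\le\frac\Delta2,\qquad\text{where } c_\kappa=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}. \tag{1}
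$$
The constant $c_\kappa$ is quadratic in the anisotropy. The gaps in Theorem 1 are linear in it, so those examples satisfy (1).

**Theorem 5** (informal version of Theorem A.8). *Under (1), for any teacher and initialization, feature sets only move up in the order $\preceq$. Hence the feature set changes at most $d(d+1)/2$ times, and feature $j$ is evicted at most $j-1$ times.*

*Proof sketch.* The loss is the trace of the covariance of the prediction error. We show that each eigenvalue of this covariance, plus $c_\kappa$ times the loss, is non-increasing. At $\theta_S$, the nonzero eigenvalues are the values $\mu_i$ of the missing features. Condition (1) prevents any of them from moving up by a whole gap. ∎

Theorems 1 and 5 together show that, under (1), a sequence of distinct feature sets occurs for some task if and only if it is a chain. Both counts in Theorem 5 are attained.

## 5. Related Work

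**Catastrophic overtraining.** The closest work is Springer et al. (2025). We use their model and their observation that a feature absent from a checkpoint stays absent during bounded fine-tuning. Rofin et al. (2026) attribute overtraining to sharpening under learning rate decay. Nwemadji et al. (2026) show that stronger pre-training alignment can slow LoRA in single-index models. In our examples, the cause is that pre-training itself removes a useful feature.

**Incremental learning.** Saxe et al. (2014) and Gidel et al. (2019) solve the dynamics when the input covariance and the teacher share a basis; the latter treat other covariances perturbatively. Li et al. (2021) and Kunin et al. (2025) describe an alternation between growth along the top gradient direction and minimization at fixed rank. The two rankings in our intuitive picture are present in their work. Kunin et al. conjecture a nested limiting path for a fixed task as $\tau\to\infty$. Our evictions take time $o(\tau)$ and do not contradict that conjecture. To our knowledge, the $\tau^{-1/2}$ threshold and the classification are new.

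**Losing features during training.** Coordinates can become inactive in diagonal linear networks (Pesme and Flammarion, 2023). Imai et al. (2026) study feature unlearning in nonlinear networks through a fast–slow analysis.

**Mathematical tools.** Lemma A.10 is a time-dependent form of the classical Riccati solution (Yan et al., 1994; Fukumizu, 1998). Between insertions, our limiting subspace follows Oja's flow. On sets of equal size, $\preceq$ is the Gale, or Bruhat, order. Its role in flows of this kind is known (see Chernyakov et al., 2014), and Lemma A.3 uses the standard Schubert cell argument. The proof of Theorem A.7 uses the cone method for exponential dichotomies (Coppel, 1978). Lemma A.11 is a version of a result of Li et al. (2021).

## 6. Discussion

In the linear model, the view that pre-training only accumulates features holds up to anisotropy of order $\tau^{-1/2}$ and can fail beyond it. A later checkpoint can then be worse downstream because it lacks a feature. Neither the pre-training loss nor the Gaussian sensitivity gives much warning, since both change very little across a trade in Theorem 1.

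These are worst-case results. The tasks in Theorem 1 are carefully chosen, and their evictions occupy a window of length $O(\sqrt\tau)$ near time $\tau/2$. The full-width network eventually regains every feature. We do not know whether Theorem 5 holds without the gap condition, how the threshold depends on $d$, or whether language models evict features in this way.

## Appendix A. Proofs for Sections 3 and 4

### A.1 Formal Definitions and Assumptions

**Notation.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. Between symmetric matrices, $\preceq$ is the positive semidefinite order. Let $P_S$ be the projector onto the coordinates in $S$. For $d\times d$ matrices $T$ and $\Pi$, put
$$
\operatorname{dil}(T)=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad
\mathbf M(\Pi)=\begin{pmatrix}\Pi&\Pi\\\Pi&\Pi\end{pmatrix}.
$$

**Pre-training process.** Let $X=W_1$ and $Y=W_2^\top$. Then $Z=\binom XY$, and $\theta=XY^\top$ is the upper right block of $M=ZZ^\top$. Gradient flow is
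$$
\dot Z=2\operatorname{dil}\big((A-\theta)\Sigma\big)Z. \tag{2}
$$
Except in Appendix A.6 and Lemma A.11, $A$ is symmetric positive definite and $X(0)=Y(0)=e^{-\tau}I$.

The matrix $X^\top X-Y^\top Y$ is conserved, so it stays zero. Hence $\|X\|_F^2=\|Y\|_F^2=\|\theta\|_*$, the nuclear norm. Since the loss decreases, $Z$ is bounded uniformly in $t,\tau\ge0$ in terms of $d$, $\|A\|$ and $\kappa$.

**Feature sets.** Let $\epsilon_1(\theta)\ge\dots\ge\epsilon_d(\theta)$ be the eigenvalues of the error covariance $(A-\theta)\Sigma(A-\theta)^\top$. At $\theta_S$, they are the $\mu_i$ with $i\notin S$, followed by zeros. We say that $\theta$ *has feature set* $S$ if
$$
|\epsilon_i(\theta)-\epsilon_i(\theta_S)|<\Delta/4\qquad\text{for all } i .
$$
At most one $S$ qualifies, and every predictor close enough to $\theta_S$ has feature set $S$.

### A.2 Formal Statement and Proof of Theorem 1

**Theorem A.1.** *Fix $d\ge2$, a chain $S_1\prec\dots\prec S_m$, and $\xi>0$. There is a constant $C$ with the following property. For every large $\tau$, there exist a diagonal $A$ with strictly decreasing positive entries, a covariance $\Sigma$, and time intervals $I_1<\dots<I_m$ of length at least $\sqrt\tau/C$, such that:*

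1. *$\|A-I\|\le C/\sqrt\tau$ and $\|\Sigma-I\|\le C/\sqrt\tau$;*
2. *$\|M(t)-\mathbf M(P_{S_l})\|\le\xi$ for $t\in I_l$;*
3. *the gap condition (1) holds, and $\theta(t)$ has feature set $S_l$ for $t\in I_l$.*

*Proof.* We may assume that $\xi$ is small in terms of $d$. Let $A_1=-\operatorname{diag}(1,\dots,d)$. Apply Lemma A.3 with tolerance $\xi/4$ to obtain subspaces $V_k$, times $u_k$, intervals $U_l$, and projectors $\Pi^*(u)$.

*Choosing the insertions.* Let $\Psi$ solve the linear equation
$$
\frac{d\Psi}{du}=(\Pi^*A_1+A_1\Pi^*)\Psi,\qquad \Psi(0)=I .
$$
Put $u_{d+1}=\infty$. For $u\in(u_k,u_{k+1})$, the matrix $\Pi^*A_1+A_1\Pi^*-A_1$ maps $e^{uA_1}V_k$ into itself. After the substitution $e^{-uA_1}\Psi$, the equation therefore preserves $V_k$. It follows that
$$
\mathcal V_k=\Psi(u)^{-1}e^{uA_1}V_k
$$
does not depend on $u\in(u_k,u_{k+1})$. Taking $u\to u_{k+1}$ shows that $\mathcal V_k\subset\mathcal V_{k+1}$ for $k<d$.

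Choose an orthonormal basis $n_1,\dots,n_d$ whose first $k$ vectors span $\mathcal V_k$ for every $k$. In the notation of Lemma A.2, the matrix $F^*(u)=\Psi(u)[n_1,\dots,n_d]$ satisfies $\Pi_u(F^*)=\Pi^*(u)$. It therefore solves
$$
\frac{dF}{du}=\big(\Pi_u(F)A_1+A_1\Pi_u(F)\big)F. \tag{3}
$$

*Choosing the task.* For a large constant $\beta$, set
$$
N=-\frac{2}{\beta^2}\sum_i u_in_in_i^\top,\qquad \Sigma_1=N-A_1,\qquad\eta=\frac\beta{\sqrt\tau},
$$
and let $A=I+\eta A_1$ and $\Sigma=I+\eta\Sigma_1$. This gives part 1.

Equation (4) of Lemma A.2 has the same initial value as (3), and its coefficient differs by $O(\beta^{-2})$. Both right-hand sides are Lipschitz near the compact trajectory of $F^*$ on $[0,\max U_m]$. By Grönwall's inequality, the two solutions differ by $O(\beta^{-2})$ there. Fix $\beta$ large and then take $\tau$ large. Lemma A.2 gives part 2 with $I_l=\tau/2+U_l/\eta$.

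*Checking the spectrum.* We have $A\Sigma A=I+\eta H+O(\eta^2)$ with $H=A_1+N$. Hence
$$
|\mu_i-(1-\eta i)|\le\eta\|N\|+O(\eta^2),
$$
and so $\Delta\ge\eta/2$. Since $c_\kappa=O(\eta^2)$, condition (1) holds.

Fix $t\in I_l$ and let $k=|S_l|$. By Lemma A.2, $\theta(t)$ is exponentially close to a matrix $\theta'$ of rank $k$, and $\theta'$ is within $O(\eta)$ of an orthogonal projector of rank $k$. Let $\Pi'$ project onto the column space of $\theta'$. Then $\theta'=\Pi'+O(\eta)$ and $\|\Pi'-P_{S_l}\|\le2\xi$. In the decomposition
$$
A-\theta'=(I-\Pi')A+(\Pi'A-\theta'),
$$
the two terms have orthogonal column spaces, and the second is $O(\eta)$. Therefore
$$
(A-\theta(t))^\top(A-\theta(t))=A(I-\Pi')A+O(\eta^2).
$$

Up to $O(\eta^2)$, the $\epsilon_i(\theta(t))$ are thus the eigenvalues of $(I-\Pi')A\Sigma A(I-\Pi')$. These consist of $k$ zeros and the numbers $1+\eta h+O(\eta^2)$, where $h$ runs over the eigenvalues of $H$ compressed to $\ker\Pi'$. The values $h$ match $\{-i:i\notin S_l\}$ to within $C_d\xi+\|N\|$, where $C_d$ depends only on $d$. Hence
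$$
|\epsilon_i(\theta(t))-\epsilon_i(\theta_{S_l})|\le\eta\,(C_d\xi+2\|N\|)+O(\eta^2)<\eta/8\le\Delta/4 .
$$
This proves part 3. ∎

**Lemma A.2** (limit at the critical scale). *Fix $\beta>0$ and symmetric matrices $A_1,\Sigma_1$. Suppose that $N=A_1+\Sigma_1$ has orthonormal eigenvectors $n_i$ with eigenvalues $-2u_i/\beta^2$, where $0<u_1<\dots<u_d<3u_1$. Let $k(u)=\#\{i:u_i<u\}$. For invertible $F$, let $\Pi_u(F)$ project onto the span of its first $k(u)$ columns. Let $F^\infty$ solve*
$$
\frac{dF}{du}=\big(2N-\Pi_u(F)\Sigma_1-\Sigma_1\Pi_u(F)\big)F,\qquad F(0)=[n_1,\dots,n_d]. \tag{4}
$$
*Pre-train with $\eta=\beta/\sqrt\tau$, $A=I+\eta A_1$ and $\Sigma=I+\eta\Sigma_1$, and put $t=\tau/2+u/\eta$. As $\tau\to\infty$, the following hold uniformly for $u$ in compact subsets of $(0,\infty)\setminus\{u_1,\dots,u_d\}$:*

- *$M(t)=\mathbf M(\Pi)+O(\eta)$, where $\Pi$ is an orthogonal projector converging to $\Pi_u(F^\infty(u))$;*
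- *$M(t)$ is within $O(e^{-c/\eta})$ of a matrix of rank $k(u)$, for some $c>0$.*

*Proof.* The coefficient in (4) is bounded, and it is locally Lipschitz in $F$. The solution is therefore unique, global and invertible. Throughout, $u$ ranges over a bounded interval, and constants may depend on everything except $\tau$.

*Step 1: growth until $t_0=\tau/2$.* We have $A\Sigma=I+\eta N+O(\eta^2)$, and the eigenvalue gaps of $\eta N$ have order $\eta$. By standard perturbation bounds, the $d$ positive eigenvalues of $\operatorname{dil}(A\Sigma)$ and their unit eigenvectors are
$$
\rho_i=1-2\eta u_i/\beta^2+O(\eta^2),\qquad v_i=\tfrac1{\sqrt2}\tbinom{n_i}{n_i}+O(\eta).
$$
In particular, $e^{\tau(\rho_i-1)}=e^{-2u_i/\eta+O(1)}$.

Equation (2) reads $\dot Z=2\operatorname{dil}(A\Sigma)Z+O(\|Z\|^3)$. A continuity argument gives $\|Z(t)\|\le Ce^{-\tau+2\rho_1t}$ on $[0,t_0]$, since this bound makes $\int_0^{t_0}\|Z\|^2$ tend to zero. Duhamel's formula then gives
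$$
Z(t_0)=e^{\tau\operatorname{dil}(A\Sigma)}Z(0)+O(e^{-6u_1/\eta}).
$$
The negative eigenvalues contribute $O(e^{-\tau})$. Because $3u_1>u_d$, both errors are exponentially smaller than every $e^{\tau(\rho_i-1)}$. We can therefore write $Z(t_0)=F_0\Lambda_0Q^\top$, where
$$
F_0=[v_1,\dots,v_d]+O(\eta),\qquad\Lambda_0=\operatorname{diag}(e^{\tau(\rho_i-1)}),\qquad Q=[\,I\ \ I\,][v_1,\dots,v_d].
$$
Here $Q^\top Q=2I+O(\eta)$.

*Step 2: a slowly moving frame.* Apply Lemma A.10 from time $t_0$. Its generator is
$$
G=2\operatorname{dil}(I+\eta N-\eta\theta\Sigma_1)+O(\eta^2).
$$
Its solution is $J=F\Lambda Q^\top$, where
$$
\dot F=(G-2I)F,\qquad F(t_0)=F_0,\qquad \Lambda(t)=e^{2(t-t_0)}\Lambda_0=\operatorname{diag}\big(e^{2(u-u_i)/\eta+O(1)}\big).
$$
Since $G-2I\preceq C\eta I$, the matrix $F$ stays bounded. Write $F=\frac1{\sqrt2}\binom{F_++F_-}{F_+-F_-}$. Then $\dot F_-=-4F_-+O(\eta)$ and $F_-(t_0)=O(\eta)$, so $F_-=O(\eta)$ throughout. Consequently $\dot F=O(\eta)$, and
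$$
\frac{dF_+}{du}=(2N-\theta\Sigma_1-\Sigma_1\theta^\top)F_++O(\eta),\qquad F_+\big|_{u=0}=[n_1,\dots,n_d]+O(\eta). \tag{5}
$$
The coefficient in (5) is bounded, so $F_+^{-1}$ is also bounded for large $\tau$.

*Step 3: reading off the learned subspace.* Lemma A.10 gives $M=F(D+K)^{-1}F^\top$, where
$$
D=\Lambda^{-1}(Q^\top Q)^{-1}\Lambda^{-1},\qquad K=2\int_{t_0}^te^{-4(t-r)}F(r)^\top F(r)\,dr .
$$
Let $u$ stay away from $0,u_1,\dots,u_d$, and put $k=k(u)$. Since $\dot F=O(\eta)$, we have $K=\frac12F_+^\top F_++O(\eta)$, which is uniformly positive definite.

The matrix $D$ lies between two constant multiples of $\Lambda^{-2}$. The first $k$ diagonal entries of $\Lambda^{-2}$ are exponentially small, and the rest are exponentially large. Monotonicity of the inverse and the block inversion formula give
$$
(D+K)^{-1}=\operatorname{diag}(K_k^{-1},0)+O(e^{-c/\eta}),
$$
where $K_k$ is the leading $k\times k$ block of $K$. This proves the rank statement. It also shows that $M=\mathbf M(\Pi_u(F_+))+O(\eta)$.

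*Step 4: passing to the limit.* Substitute $\theta=\Pi_u(F_+)+O(\eta)$ into (5). Then $F_+$ solves (4) up to a bounded error, which tends to zero at all but finitely many $u$. Dominated convergence and Grönwall's inequality give $F_+\to F^\infty$ uniformly. ∎

**Lemma A.3** (an itinerary for each chain). *Let $A_1=-\operatorname{diag}(1,\dots,d)$. For every chain $S_1\prec\dots\prec S_m$ and every $\xi>0$, there exist*

- *subspaces $V_0\subset\dots\subset V_d$ with $\dim V_k=k$,*
- *times $0<u_1<\dots<u_d<3u_1$, and*
- *closed unit intervals $U_1<\dots<U_m$ in $(0,\infty)\setminus\{u_1,\dots,u_d\}$,*

*such that the projector $\Pi^*(u)$ onto $e^{uA_1}V_{k(u)}$ satisfies $\|\Pi^*(u)-P_{S_l}\|<\xi$ on $U_l$.*

*Proof.* We first refine the chain. Suppose that $S\prec T$, and let $j_0$ be the first index with $|S\cap[j_0]|<|T\cap[j_0]|$. Then $j_0\notin S$. Let $j\le d$ be maximal such that $j_0,\dots,j\notin S$. The strict inequality still holds at $j$.

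If $j<d$, trade $j+1$ for $j$. If $j=d$, add $d$. Either move raises $|S\cap[j]|$ by one and leaves the other counts unchanged, so the new set is still $\preceq T$. We may therefore assume that the chain runs from $\varnothing$ to $[d]$ by such moves.

The *pivots* of a subspace $V$ are the positions of the leading entries in its reduced echelon basis. If they form the set $S$, then the projector onto $e^{uA_1}V$ tends to $P_S$ as $u\to\infty$.

We proceed along the chain, keeping the pivots of the largest subspace $V_k$ constructed so far equal to the current set. Start with $V_0=0$ and $U_1=[1,2]$.

- *To add $d$,* put $V_{k+1}=V_k+\mathbb Re_d$, and choose $u_{k+1}$ after all earlier intervals.
- *To trade $j+1$ for $j$,* apply $I+\delta e_je_{j+1}^\top$ to all the subspaces. This moves the pivot of one basis vector of $V_k$ from $j+1$ to $j$, and fixes the other basis vectors. For small $\delta>0$, the strict inequalities on earlier intervals persist.

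In both cases, choose the next interval late enough for the projector to be within $\xi$ of its limit.

Finally, shift all times by a large $u_0$ and replace each $V_k$ by $e^{-u_0A_1}V_k$. This ensures that $u_d<3u_1$. ∎

### A.3 Formal Statement and Proof of Corollary 2

**Proposition A.4.** *Fix $A^{\rm ft}=\operatorname{diag}(b)$ with $b\ge0$, and $\delta>0$. There are a step size $\alpha$ and an integer $B_0$ such that every budget $B\ge B_0$ admits a $\xi>0$ with the following property. Suppose that $\|A-I\|$, $\|\Sigma-I\|$ and $\|M(t)-\mathbf M(P_S)\|$ are all at most $\xi$. Then:*

1. *the tuned downstream loss at time $t$ is within $\delta$ of $\sum_{i\notin S}b_i^2$;*
2. *the forgetting after $B_0$ steps of size $\alpha$ with $\lambda=0$ is within $\delta$ of $\sum_{i\in S}(b_i-1)^2$.*

*Proof.* A step of size $\alpha$ maps $M$ to $TMT$, where
$$
T=I+2\alpha\operatorname{dil}\big(A^{\rm ft}-\theta+\lambda(\theta(t)-\theta)\big).
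$$
The fine-tuned predictor is therefore a polynomial in $M(t)$, $\lambda$ and the step sizes. These hyperparameters range over a compact set. By uniform continuity, it suffices to prove both claims with error $\delta/2$ when $A=\Sigma=I$ and $X=Y=P_S$.

In that case, the iterates have the form $X=Y=\operatorname{diag}(x)$ with $x_i=0$ for $i\notin S$, whatever the hyperparameters are. The downstream loss is thus at least $\sum_{i\notin S}b_i^2$.

Now take $\lambda=0$ and $\alpha=1/(6\max\{1,b_1,\dots,b_d\})$. Each coordinate in $S$ starts at $1$ and follows
$$
x\mapsto x+2\alpha x(b_i-x^2).
$$
This map is increasing on $[0,\max\{1,\sqrt{b_i}\}]$, fixes $\sqrt{b_i}$, and moves every other positive point toward it. Hence $x_i^2\to b_i$. A large $B_0$ gives both claims. ∎

**Proposition A.5** (a reversal for sorted downstream spectra). *Let $d=3$ and $\xi>0$. For all large $\tau$, there are a diagonal $A$ with strictly decreasing entries and a covariance $\Sigma$, both $I+O(\tau^{-1/2})$, and times $s<t$ such that*
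$$
\|M(s)-\mathbf M(P_{\{1\}})\|\le\xi,\qquad \|M(t)-\mathbf M(P_{\{2\}})\|\le\xi .
$$

For $b_1>b_2>b_3\ge5$, Proposition A.4 then shows that forgetting falls and the tuned downstream loss rises between $s$ and $t$. In this example, the second coordinate is the most valuable feature.

*Proof.* Let $H=\operatorname{diag}(0,1,-7)$, and let $n$ be the unit vector along $e_3+\delta e_1+\delta'e_2$. Take $\delta>0$ small. If $\delta'=0$, the line through $e^{uH}n$ converges to $\mathbb Re_1$. For small $\delta'>0$, it therefore passes close to $\mathbb Re_1$ and later converges to $\mathbb Re_2$.

Choose a rotation $\Omega$ near $I$ with $\Omega e_3=n$. Put
$$
N=\Omega\operatorname{diag}(-10,-8,-7)\,\Omega^\top,\qquad A_1=H-N,\qquad \Sigma_1=N-A_1 .
$$
Lemma A.2 applies with $n_1=n$ and $(u_1,u_2,u_3)=\beta^2(3.5,\,4,\,5)$.

Before $u_1$, the first column of $F^\infty$ stays on $\mathbb Rn$. On $(u_1,u_2)$, its direction evolves under $2N-\Sigma_1=H$. For large $\beta$, this interval is long enough for both visits.

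Finally, $A_1$ is close to $\operatorname{diag}(10,9,0)$, so a rotation near $I$ diagonalizes it. Conjugating the task and the weights by this rotation preserves the initialization. ∎

### A.4 Formal Statement and Proof of Theorem 3

**Theorem A.6.** *For every $R>0$, there are positive definite $A,\Sigma\in\mathbb R^{3\times3}$ such that, for every large $\tau$, some times $s<t$ satisfy $\mathrm{Sens}(s)\ge R\cdot\mathrm{Sens}(t)$.*

*Proof.* For $\omega\in(0,1/2)$, let
$$
\Sigma=\operatorname{diag}(1,\omega,1/4),\qquad
A=\begin{pmatrix}1&a&0\\a&\sqrt{2/\omega}&a'\\0&a'&\sqrt{12}\end{pmatrix},
$$
with $a>0$ and $a'\ge0$ small. At $a=a'=0$, we have
$$
A\Sigma=\operatorname{diag}\big(1,\sqrt{2\omega},\sqrt3/2\big),\qquad A\Sigma A=\operatorname{diag}(1,2,3).
$$
For small $a$ and $a'$, the entrywise nonnegative matrix $\operatorname{dil}(A\Sigma)$ thus has a simple top eigenvalue, with an eigenvector $v\ge0$.

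Let $z=\binom xy$ be the solution given by Lemma A.11. It satisfies
$$
\dot x=2\big(A\Sigma y-(y^\top\Sigma y)x\big),\qquad \dot y=2\Sigma\big(Ax-|x|^2y\big).
$$
This system preserves the nonnegative orthant. Applying Lemma A.11 with $\bar Z=v$ shows that $z\ge0$.

The trajectory is bounded, and its loss is below that of the zero predictor. Every limit point is therefore a critical point with $xy^\top\ne0$. At such a point, $x$ is a nonnegative eigenvector of $A\Sigma A$, and $xy^\top=xx^\top A/|x|^2$.

Suppose first that $a'=0$. The third coordinates of $x$ and $y$ vanish. By the Perron–Frobenius theorem, the limiting $x$ is the top eigenvector of the leading $2\times2$ block of $A\Sigma A$. Fix $a$ so small that the limit of $xy^\top$ is close to $\sqrt{2/\omega}\,e_2e_2^\top$.

Now take $a'>0$ small. Since $z$ is continuous in $A$, the predictor still passes close to that matrix. But $A\Sigma A$ is now irreducible, so the limiting $x$ is its top eigenvector. The predictor thus converges to a point close to $\sqrt{12}\,e_3e_3^\top$.

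For $\bar Z=\binom II$ we have $\bar Z^\top v\ne0$. By Lemma A.11, the full network makes the same two visits for all large $\tau$. Finally, $\|\theta\|_*\le\mathrm{Sens}\le5\|\theta\|_*$, so choosing $\omega$ small at the outset proves the theorem. ∎

### A.5 Formal Statement and Proof of Theorem 4

**Theorem A.7.** *For every $d$ and $\Gamma\ge1$, there is a constant $C$ with the following property. Suppose that the eigenvalues of $A$ lie in $[1/\Gamma,\Gamma]$, that $\|\Sigma-I\|\le\eta\le1/2$, and that $\tau\ge1$. Then, for all $0\le s<t$,*
$$
M(s)\preceq M(t)+C(\eta^2\tau+1/\tau)^{1/3}I .
$$

*Proof.* All constants depend only on $d$ and $\Gamma$. Since $M$ is bounded, we may assume that $\eta^2\tau+1/\tau$ is small. Increasing $\eta$ if necessary, we may also assume that $\eta\ge1/\tau$. Put $\zeta=(\eta^2\tau)^{1/3}$ and $g=\eta/\zeta$. Then
$$
\eta\le g\le\zeta,\qquad g^2\tau=\zeta,\qquad g\tau\ge1/\zeta .
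$$

*Step 1: a variational formula.* Apply Lemma A.10 from time $0$. Its generator satisfies $\|G-2\operatorname{dil}(A)\|\le C\eta$. Let $\mathcal F$ be the $d$-dimensional space of solutions of $\dot f=Gf$ that start in the range of $Z(0)$. This range is the positive eigenspace of $\operatorname{dil}(A)$. For any curve $f$, define
$$
q_r(f)^2=\tfrac12e^{2\tau}|f(0)|^2+2\int_0^r|f|^2 .
$$
For $f=Jc$, this equals $c^\top(I+2\int_0^rJ^\top J)c$. Lemma A.10 therefore gives, for every vector $z$,
$$
\sqrt{z^\top M(r)z}=\max\{\langle z,f(r)\rangle: f\in\mathcal F,\ q_r(f)\le1\}. \tag{6}
$$

*Step 2: separating the clusters.* Split the eigenvalues of $A$ at every gap larger than $g$. Each cluster has width at most $dg$. Let $\mathsf P_1,\dots,\mathsf P_m$ be the corresponding eigenprojectors of $\operatorname{dil}(A)$, in decreasing order. Let $\mathsf P_{m+1}$ project onto the negative eigenspace.

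For a nonzero solution $f$ and $j\le m$, put $a=|\mathsf P_{\le j}f|$ and $b=|\mathsf P_{>j}f|$. Wherever both are positive,
$$
\frac{d}{dr}\log\frac ba\le-2g+C\eta\,\frac{(a+b)^2}{ab}.
$$
For a large constant $C_1$, the right side is negative when $b/a$ equals $C_1\zeta$ or its reciprocal. Hence the inequality $b\le C_1\zeta a$ persists forward in time, and $a\le C_1\zeta b$ persists backward in time.

For $j\le m$, let $\mathcal F_j\subseteq\mathcal F$ consist of the solutions with $\mathsf P_{>j}f(0)=0$ and $\mathsf P_{<j}f(t)=0$. Counting constraints gives $\dim\mathcal F_j\ge\operatorname{rank}\mathsf P_j$. By the previous paragraph, each $f\in\mathcal F_j$ satisfies
$$
|f-\mathsf P_jf|\le C\zeta|\mathsf P_jf|\qquad\text{on }[0,t].
$$
It follows that $f\mapsto\mathsf P_jf(t)$ is a bijection from $\mathcal F_j$ onto the range of $\mathsf P_j$. It also follows that $\mathcal F=\bigoplus_j\mathcal F_j$.

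Write $f=\sum_jf_j$ and $p_j=\mathsf P_jf_j$. For $r\le t$,
$$
\Big|f(r)-\sum_jp_j(r)\Big|\le C\zeta\Big|\sum_jp_j(r)\Big|,\qquad q_r(f)^2=(1+O(\zeta))\sum_jq_r(p_j)^2. \tag{7}
$$

*Step 3: one cluster.* Fix $j$, an eigenvalue $\sigma$ in cluster $j$, and $p\in\mathsf P_j\mathcal F_j$. Every such curve satisfies
$$
|\dot p-2\sigma p|\le Cg|p|\qquad\text{on }[0,t].
$$
Integrating the resulting bound on the derivative of $|p|^2$, and using $\sigma e^{2\tau}\ge1$, gives
$$
|p(s)|^2\le(2\sigma+Cg)\,q_s(p)^2. \tag{8}
$$
We claim that some $\tilde p\in\mathsf P_j\mathcal F_j$ satisfies
$$
|\tilde p(t)-p(s)|\le C\zeta\,q_s(p),\qquad q_t(\tilde p)\le(1+C\zeta)\,q_s(p). \tag{9}
$$
Let $w=C_2g\tau$ for a large constant $C_2$. At least one of the following cases holds.

*(a) The cluster is unlearned at time $s$: $s\le\tau/(2\sigma)-w$.* Then
$$
|p(s)|\le\sqrt2\,e^{(2\sigma+Cg)s-\tau}q_s(p)\le\sqrt2\,e^{-g\tau}q_s(p)\le\sqrt2\,\zeta\,q_s(p).
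$$
Take $\tilde p=0$.

*(b) The cluster is learned at time $t$: $t\ge\tau/(2\sigma)+w$.* Choose $\tilde p$ with $\tilde p(t)=p(s)$. Then $|\tilde p(r)|\le e^{-(2\sigma-Cg)(t-r)}|p(s)|$ for $r\le t$, so
$$
q_t(\tilde p)^2\le\Big(e^{-g\tau}+\frac1{2\sigma-Cg}\Big)|p(s)|^2 .
$$
Now apply (8).

*(c) The two times are close: $t-s\le2w$.* Since $gw=O(\zeta)$, we have
$$
|e^{-2\sigma(r-s)}p(r)-p(s)|\le C\zeta|p(s)|\qquad\text{for }r\in[s,t].
$$
Take $\tilde p=e^{-2\sigma(t-s)}p$. Then
$$
q_t(\tilde p)^2\le e^{-4\sigma(t-s)}q_s(p)^2+(1+C\zeta)\big(1-e^{-4\sigma(t-s)}\big)\frac{|p(s)|^2}{2\sigma}.
$$
Together with (8), these bounds give (9).

*Step 4: recombining.* Let $f\in\mathcal F$ satisfy $q_s(f)\le1$. Apply (9) in every cluster and add the corresponding solutions. By (7) and (8), the result $\tilde f\in\mathcal F$ satisfies
$$
|\tilde f(t)-f(s)|\le C\zeta,\qquad q_t(\tilde f)\le1+C\zeta .
$$
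For every unit vector $z$, equation (6) now yields
$$
\sqrt{z^\top M(s)z}\le(1+C\zeta)\sqrt{z^\top M(t)z}+C\zeta .
$$
Squaring and using the boundedness of $M$ completes the proof. ∎

### A.6 Formal Statement and Proof of Theorem 5

In this subsection, $A$ is any invertible matrix. The width and the initialization are arbitrary.

**Theorem A.8.** *Assume (1). If $\theta(s)$ and $\theta(t)$ have feature sets $S$ and $T$, with $s<t$, then $S\preceq T$. Consequently, along any increasing sequence of times at which it is defined, the feature set changes at most $d(d+1)/2$ times. Feature $j$ is evicted at most $j-1$ times.*

*Proof.* Lemma A.9 and (1) give $\epsilon_i(\theta(t))\le\epsilon_i(\theta(s))+\Delta/2$. Hence $\epsilon_i(\theta_T)<\epsilon_i(\theta_S)+\Delta$. Both eigenvalues belong to $\{\mu_1,\dots,\mu_d,0\}$, so $\epsilon_i(\theta_T)\le\epsilon_i(\theta_S)$.

Counting the eigenvalues that are at least $\mu_j$ gives $|[j]\setminus T|\le|[j]\setminus S|$ for every $j$. This is $S\preceq T$.

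Each change of feature set strictly increases the integer $\sum_j|S\cap[j]|$, which lies between $0$ and $d(d+1)/2$. If $j\in S\setminus T$, then
$$
|T\cap[j-1]|=|T\cap[j]|\ge|S\cap[j]|=|S\cap[j-1]|+1 .
$$
This can happen at most $j-1$ times. ∎

**Lemma A.9** (the error spectrum is almost monotone). *For every $i$, the quantity $\epsilon_i(\theta(t))+c_\kappa\mathcal L_{\rm pre}(\theta(t))$ is non-increasing in $t$.*

*Proof.* Let $R=(A-\theta)\Sigma^{1/2}$ and $E=R^\top R$. The eigenvalues of $E$ are the $\epsilon_i$, and its trace is $\mathcal L_{\rm pre}$. Define the positive semidefinite matrices
$$
Q=\Sigma^{1/2}YY^\top\Sigma^{1/2},\qquad K=R^\top XX^\top R .
$$
By (2), $\dot R=-2RQ-2XX^\top R\Sigma$. Hence
$$
\dot E=-2(QE+EQ)-2(\Sigma K+K\Sigma),\qquad \dot{\mathcal L}_{\rm pre}\le-4\operatorname{tr}(K\Sigma).
$$
The ordered eigenvalues are locally Lipschitz in $t$. At almost every time, $\dot\epsilon_i=w^\top\dot Ew$ for some unit eigenvector $w$ with eigenvalue $\epsilon_i$. Therefore
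$$
\dot\epsilon_i=-4\epsilon_i\,w^\top Qw-4w^\top K\Sigma w\le-4w^\top K\Sigma w .
$$

Put $p=\Sigma^{-1/2}w$ and $q=\Sigma^{1/2}w$, so that $\langle p,q\rangle=1$. Kantorovich's inequality states that
$$
(w^\top\Sigma w)(w^\top\Sigma^{-1}w)\le\frac{(\kappa+1)^2}{4\kappa}.
$$
It follows that
$$
\tfrac12(pq^\top+qp^\top)\succeq\tfrac12\big(1-|p||q|\big)I\succeq-c_\kappa I .
$$
Taking the trace inner product with $\Sigma^{1/2}K\Sigma^{1/2}\succeq0$ gives $w^\top K\Sigma w\ge-c_\kappa\operatorname{tr}(K\Sigma)$. Thus $\dot\epsilon_i\le-c_\kappa\dot{\mathcal L}_{\rm pre}$ almost everywhere. ∎

### A.7 Technical Lemmas

**Lemma A.10** (Riccati representation). *Along a pre-training run, let*
$$
G(t)=2\operatorname{dil}\big(A\Sigma-\theta(t)(\Sigma-I)\big).
$$
*Let $J$ solve $\dot J=GJ$ with $J(t_0)=Z(t_0)$. Then, for $t\ge t_0$,*
$$
M(t)=J(t)\Big(I+2\int_{t_0}^tJ^\top J\Big)^{-1}J(t)^\top .
$$

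*Proof.* Since $X^\top X=Y^\top Y$, we have $2\operatorname{dil}(\theta)Z=ZZ^\top Z$. Equation (2) becomes $\dot Z=(G-M)Z$, and so
$$
\dot M=GM+MG-2M^2 .
$$
Direct differentiation shows that the claimed expression solves the same equation, with the same value at $t_0$. ∎

**Lemma A.11** (leaving the origin). *Suppose that $G_0=2\operatorname{dil}(A\Sigma)$ has a simple top eigenvalue $\rho>0$, with unit eigenvector $v$. There is a one-column solution $z(t)$ of (2), defined for all real $t$, such that $e^{-\rho t}z(t)\to v$ as $t\to-\infty$ and the following hold.*

1. *For each $t$, the vector $z(t)$ depends continuously on $A$, when $v$ is chosen continuously.*
2. *Let $Z(0)=e^{-\tau}\bar Z$ with $\bar Z^\top v\ne0$. Put $w=\bar Z^\top v/|\bar Z^\top v|$, and define $T$ by $e^{\rho T-\tau}|\bar Z^\top v|=1$. Then $Z(T+t)\to z(t)w^\top$ for each $t$ as $\tau\to\infty$.*

*Proof.* Write (2) as $\dot Z=G_0Z-\mathcal C(Z)$, where $\mathcal C$ is homogeneous of degree three. Let $y(t)=e^{-\rho t}Z(T+t)$, extended by zero for $t<-T$. It solves
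$$
y(t)=h(t)-\int_{-\infty}^te^{(G_0-\rho I)(t-r)}e^{2\rho r}\,\mathcal C(y(r))\,dr. \tag{10}
$$
Here $h(t)=e^{(G_0-\rho I)(T+t)}\bar Z/|\bar Z^\top v|$ for $t\ge-T$, and $h(t)=0$ earlier. The forcing $h$ is uniformly bounded, and it tends pointwise to $vw^\top$ as $\tau\to\infty$.

The matrix exponential in (10) has norm at most one. For a large $T_0$, which can be chosen locally uniformly in $A$, the right side of (10) is therefore a contraction on a fixed ball of bounded functions on $(-\infty,-T_0]$. In particular, $y$ is uniformly bounded there.

Define $e^{-\rho t}z(t)$ to be the fixed point with forcing $v$. It tends to $v$ at $-\infty$ and depends continuously on $A$. Since $\mathcal C(zw^\top)=\mathcal C(z)w^\top$, the fixed point with forcing $vw^\top$ is $e^{-\rho t}z(t)w^\top$.

Grönwall's inequality with the integrable weight $e^{2\rho r}$, together with dominated convergence, gives part 2 for $t\le-T_0$. The solution $z=\binom xy$ has $|x|=|y|$ and decreasing loss, so it extends to all later times. Continuous dependence on initial values and parameters extends both claims to every $t$. ∎
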